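# The convergence time of regret matching is nearly linear in the number of players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of players, $N$, affects the regret matching procedure of Hart and Mas-Colell. In this procedure each player takes one step of a Markov chain per round and never computes its stationary distribution. Procedures that do compute it can reach an approximate correlated equilibrium in $O(\log N)$ rounds. We show that regret matching needs $N$ rounds in the worst case, up to logarithmic factors, even with two actions per player. More precisely, the worst-case fraction of players whose regret exceeds a fixed small level after $T$ rounds is $1/T$, up to powers of $\log T$. The upper bound does not depend on $N$, and is proved with a Euclidean norm weighted by Perron vectors. For the lower bound, we construct a fixed game in which a population of regret matchers simulates an arbitrary adaptive adversary.

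## I. Introduction

Learning rules for large multi-agent systems have to be simple, and they have to remain effective as the system grows. Regret matching [1] is the standard example of a simple rule. A player repeats its last action or switches to another one, with probability proportional to its regret for not having made that switch in the past. If all players do so, the empirical distribution of play approaches the set of correlated equilibria. Other procedures with this property compute an eigenvector in every round [2], [3], and some of them reach a fixed accuracy in $O(\log N)$ rounds in every $N$-player game [4, Sec. 7.4]. Dependence on $N$ is the usual measure of efficiency for uncoupled dynamics [5]. This paper determines that dependence for regret matching.

Our starting point is the analysis of the $\mathcal S$-$\mathcal{AB}$ algorithm by Xin, Sahu, Khan and Kar [6]. That algorithm avoids eigenvector estimation by pairing a row-stochastic matrix with a column-stochastic one. Perron vectors enter only its analysis, as the weights of a norm in which a stochastic matrix with positive diagonal contracts. We treat regret matching in the same way. Its transition matrices change in every round and need not have a spectral gap. However, with a suitable normalization, the Perron weight of the action being played is unchanged by the regret update. One weighted norm therefore serves for the whole run.

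The paper has two contributions.

(i) In every game with at most $m$ actions per player, the expected cube of the regret after $T$ rounds, averaged over the players, is $O(\mu m^{5/2}\log T/T)$, where $\mu$ is the inertia parameter. Thus all but a small fraction of the players converge in a time that does not depend on $N$.

(ii) There is a two-action game with $T\,\mathrm{polylog}\,T$ players in which one player's regret stays bounded away from zero until round $T$. Hence (i) is tight up to logarithms as a function of $T$, and omitting the eigenvector is exponentially costly in $N$.

The closest earlier work is the convergence proof in [1]. It freezes the regrets over a block of rounds and couples the true play with the frozen play. The coupling has to succeed for all opponents at once, so its error at round $t$ is proportional to $N/t$. That argument can bound the regret once $t$ is large compared with $N$, but gives nothing earlier. To our knowledge, it was not known what happens before round $N$, or whether the factor $N$ is necessary. It is known that inertia can be exploited by an unrestricted opponent, and Cahn [7] proved consistency against opponents who react slowly. In (ii), every opponent follows regret matching. Greenwald, Li and Schudy [8] study the replacement of the eigenvector by power iteration for a single learner. The rule based on unconditional regrets, also called regret matching (see [9]), is a different algorithm.

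Several of our tools have other precedents. The weighted norm is classical for non-reversible chains [10], as is the use of exponentially tilted transition matrices [11]. The Markov chain tree theorem [12] was applied to swap regret in [13]. Spanning trees describe the stationary laws of walks that update only the site they visit [14], which is the principle behind Lemma 3(a). The doubling levels in Section III-B resemble the logarithmic method for data structures [15].

Section II gives the model and auxiliary results. Section III develops the two bounds, Section IV states and proves the main results, and Section V concludes. The lemmas are proved in the Appendix.

**Basic Notation:** Vectors are in bold. Positive parts, $\mathbf z^+$, and inequalities between vectors or matrices are componentwise. For a profile $s$, we write $s^{-i}$ for the actions of the players other than $i$. Logarithms are natural unless a base is shown.

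## II. Problem Formulation and Auxiliary Results

Consider $N$ players who repeatedly play a fixed game. Player $i$ has action set $S_i$ and payoff function $u^i$ on $S=\prod_iS_i$. The profile played in round $t\ge1$ is $s_t$.

**Assumption 1.** Each player has between $2$ and $m$ actions, and all payoffs lie in $[0,1]$.

For distinct $j,k\in S_i$, the cumulative conditional regret of player $i$ is
$$
x_t^i(j,k)=\sum_{q\le t}\mathbf 1\{s_q^i=j\}\big(u^i(k,s_q^{-i})-u^i(s_q)\big).
$$
Its *regret* is $R_t^i=\max_{j\ne k}x_t^i(j,k)^+/t$. The empirical distribution of $s_1,\dots,s_t$ is an $\varepsilon$-correlated equilibrium when $R_t^i\le\varepsilon$ for every $i$.

We collect the cumulative regrets in $\mathbf x_t=(\mathbf x_t^1,\dots,\mathbf x_t^N)\in\mathbb R^d$, where $d\le Nm(m-1)$. Then
$$
\mathbf x_t=\mathbf x_{t-1}+\mathbf v(s_t),\qquad \mathbf x_0=\mathbf 0,
$$
where $\mathbf v^i(s)$ is supported on the entries $(s^i,k)$ and $\|\mathbf v^i(s)\|_2\le\sqrt m$.

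### A. The regret matching procedure

For $\mathbf z\in\mathbb R^d$ with all entries at most $t$, define the matrix $P^i_{t,\mathbf z}$ on $S_i$ by
$$
P^i_{t,\mathbf z}(j,k)=\frac{z^i(j,k)^+}{\mu t}\quad(k\ne j),\qquad P^i_{t,\mathbf z}(j,j)=1-\sum_{k\ne j}P^i_{t,\mathbf z}(j,k).
$$
Under regret matching, the players draw $s^i_{t+1}\sim P^i_{t,\mathbf x_t}(s^i_t,\cdot)$, independently given the past.

**Assumption 2.** The inertia parameter satisfies $\mu>2(m-1)$.

This is the condition of [1] for payoffs bounded by $1$. It makes every diagonal entry at least $1/2$.

**Assumption 3.** The first-round actions are independent, with arbitrary laws.

### B. Auxiliary Results

Following [6], for a positive vector $\boldsymbol\pi$ we use the norm
$$
\|\mathbf p\|_{\boldsymbol\pi}^2=\sum_jp_j^2/\pi_j .
$$
The first lemma shows that a Markov step remains almost non-expansive in this norm after we tilt it by the expected gain from moving. The proof writes the tilted matrix as the entrywise geometric mean of a row-substochastic matrix and a nearly column-substochastic one.

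**Lemma 1.** *Let $P$ be row-stochastic with $r_j:=1-P_{jj}\le1/2$. Let $\boldsymbol\pi>\mathbf 0$ satisfy $\boldsymbol\pi^\top P\le(1+\eta)\boldsymbol\pi^\top$, where $\eta\ge0$. For a vector $\mathbf h$ with entries in $[0,1]$ and for $\lambda\in[0,1/8]$, put*
$$
V_j=\lambda(P\mathbf h-\mathbf h)_j-8\lambda^2r_j,\qquad p'_k=\sum_jp_je^{V_j}P_{jk}.
$$
*Then $\|\mathbf p'\|_{\boldsymbol\pi}\le(1+\eta)\|\mathbf p\|_{\boldsymbol\pi}$ for every $\mathbf p$.*

**Lemma 2** (Markov chain tree theorem [12]). *Give each edge $j\to k$ of a finite complete directed graph a weight $c_{jk}>0$. Let $\pi_j$ be the average, over spanning trees directed towards $j$, of the product of their edge weights. Then $\sum_{j\ne k}\pi_jc_{jk}=\pi_k\sum_{l\ne k}c_{kl}$ for every $k$.*

Let $\boldsymbol\pi^i(\mathbf z)$ be this vector for the weights $c_{jk}=z^i(j,k)^++1$ on $S_i$. We do not rescale it to sum to one. Put
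$$
\Pi(\mathbf z,s)=\prod_i\pi^i_{s^i}(\mathbf z).
$$

**Lemma 3.** *Let Assumptions 1 and 2 hold.*

*(a) $\Pi(\mathbf z+\mathbf v(s),s)=\Pi(\mathbf z,s)$ for all $\mathbf z$ and $s$.*

*(b) If all entries of $\mathbf z$ are at most $t$, then $1\le\pi^i_j(\mathbf z)\le(t+1)^{m-1}$ and*
$$
\boldsymbol\pi^i(\mathbf z)^\top P^i_{t,\mathbf z}\le\Big(1+\frac1{2t}\Big)\boldsymbol\pi^i(\mathbf z)^\top .
$$

**Lemma 4** (Freedman [16]). *Let $X$ be a sum of martingale differences bounded by $1$ in absolute value, whose conditional variances sum to at most $v$. Then $\mathbb P(|X|\ge y)\le2\exp\big(-y^2/(2v+2y/3)\big)$.*

## III. Convergence Analysis

Assumptions 1–3 hold throughout this section. Lemmas 5 and 6 lead to the upper bound, and Lemmas 7–9 lead to the lower bound.

### A. A bound shared by all players

Fix $T\ge2$. Draw $\boldsymbol\xi$ uniformly from $[0,1/T]^d$, independently of the play, and put $\mathbf z_t=\mathbf x_t-\boldsymbol\xi$. This shift gives the regrets a density and is used only in the analysis. We have
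$$
P^i_{t,\mathbf x_t}\ge(1-1/T)\,P^i_{t,\mathbf z_t}.
$$
Off the diagonal this follows from $\mathbf x_t\ge\mathbf z_t$. On the diagonal, both entries are at least $1/2$ and they differ by at most $1/(2T)$. Hence
$$
P^i_{t,\mathbf x_t}=(1-1/T)P^i_{t,\mathbf z_t}+Q^i_t/T
$$
for a row-stochastic matrix $Q^i_t$.

We may therefore generate the play as follows without changing its law. Draw sets $E_1,\dots,E_{T-1}$ in advance, putting each player in each set independently with probability $1/T$. To pass from $s_t$ to $s_{t+1}$, first move the players in $E_t$ according to $Q_t^i$. Then move the others according to $P^i_{t,\mathbf z_t}$, one at a time in increasing order of $i$.

We let $P^i_{t,\mathbf z}$ act on functions on $S$ through the $i$th coordinate. For $i\notin E_t$, define
$$
g_t^i=\mathbb E\Big[\big((P^i_{t,\mathbf z_t}-I)u^i\big)(s_{t+1})\ \Big|\ \boldsymbol\xi,\ (E_q)_{q<T},\ \text{the play before this move of }i\Big].
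$$
For $i\in E_t$, put $g_t^i=0$. For all $i$, put
$$
r_t^i=1-P^i_{t,\mathbf z_t}(s_t^i,s_t^i),\qquad Y_t^i=\|(\mathbf z_t^i)^+\|_2 .
$$
These satisfy
$$
Y_t^i\le\sqrt m\,t,\qquad r^i_t\le\frac{\sqrt m\,Y_t^i}{\mu t}. \tag{1}
$$

The gain inside $g_t^i$ would have mean zero if player $i$ drew its action afresh from a stationary distribution of $P^i_{t,\mathbf z_t}$. So $g_t^i$ measures the error caused by omitting the eigenvector. The next lemma bounds these errors for all players together.

**Lemma 5.** *Let each $\lambda_t^i\in[0,1/8]$ be a measurable function of $\mathbf z_t$. Then*
$$
\sum_{t<T}\sum_{i=1}^N\mathbb E\big[\lambda_t^ig_t^i-8(\lambda_t^i)^2r_t^i\big]\le3Nm^2\log T .
$$

The same errors drive the growth of the regret.

**Lemma 6.** *For every $i$ and $1\le t<T$,*
$$
\tfrac13\mathbb E\big[(Y_{t+1}^i)^3\big]\le\tfrac13\mathbb E\big[(Y_t^i)^3\big]+\mu t\,\mathbb E[Y_t^ig_t^i]+2m^{3/2}T .
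$$

### B. A population that records one player's history

Now let every player have two actions. Label them $0$ and $1$ so that each player starts with $0$ with probability at least $1/2$. One player is the *target*. An *adversary* is a sequence of maps $U_t:\{0,1\}^{t-1}\to[0,1]^2$, which give the target's payoffs in round $t$ as a function of its earlier actions.

We first define an *auxiliary process*. In it, all players follow regret matching, the target is paid by $U_t$, and the other payoffs may depend on the past. We then show that all these payoffs can be computed from the current profile, so that they come from a fixed game. The parameters are
$$
T=2^H,\qquad M=9H^2,\qquad\gamma=H^{-5},\qquad\alpha=\gamma/\mu,
$$
where $H$ is a sufficiently large integer, depending only on $\mu$.

**Pools.** A *pool* is a set of players who receive common payoffs. In each round it is open or closed. Put $G_t=\gamma$ if it is open in round $t$ and $G_t=0$ otherwise, with $G_0=0$. In round $t$, actions $1$ and $0$ pay
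$$
\frac{1+(G_t-G_{t-1})}2\qquad\text{and}\qquad\frac{1-(G_t-G_{t-1})}2, \tag{2}
$$
respectively. A member who has played only $0$ has cumulative regret $G_t$. It switches with probability $\alpha/t$ while the pool is open, and does not switch while the pool is closed.

Let $Z_t$ be the number of members who play $0$ in round $t$, and let $\bar Z=\mathbb EZ_1$. The predicted drop of this count between rounds $t'$ and $t$ is
$$
\Delta(t',t)=\bar Z\sum_{t'\le q<t}\frac{G_q}{\mu q},
$$
where the sum is over rounds $q\ge1$, and an empty sum is zero.

Opening a pool thus writes a bit, which can be read if the earlier count is known. A pool that responds within one round needs about $T$ members, so using a new pool in every round would take about $T^2$ players. We reuse the pools, and store their earlier counts in pools that are slower and smaller.

**Levels.** There are levels $\ell=0,\dots,H-1$. *Window $n$* of level $\ell$ consists of the rounds $t$ with $n2^\ell\le t<(n+1)2^\ell$. It is *finished* at round $t$ if $(n+1)2^\ell\le t$. In each window $n\ge1$, level $\ell$ writes a message $w_\ell(n)$ of $b_\ell$ bits, where
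$$
b_0=M,\qquad b_{\ell+1}=2b_\ell+2H\lceil8b_\ell/M\rceil .
$$

Level $\ell$ has $8b_\ell$ pools, each with $K_\ell=H^{16}T/2^\ell$ members. The pools are indexed by a row in $\{0,1,2,3\}$, a position $a\in\{1,\dots,b_\ell\}$ and a bit value. During window $n\ge1$, the open pools are exactly those indexed by
$$
\big(n\bmod4,\ a,\ \text{bit $a$ of }w_\ell(n)\big),\qquad 1\le a\le b_\ell .
$$
No pool is open in window $0$, and we set $w_\ell(0)$ to zero. We also divide the pools of level $\ell$ into $M$ *classes*, numbered $0,\dots,M-1$, each of size at most $\lceil8b_\ell/M\rceil$.

**Messages.** The message $w_0(n)$ is the target's action in round $n$. The message $w_{\ell+1}(n)$ consists of:

- the two messages $w_\ell(2n-2)$ and $w_\ell(2n-1)$;
- the counts, at round $n2^{\ell+1}$, of the level-$\ell$ pools in class $n\bmod M$.

Each count fits in $2H$ bits because $K_0<T^2$. Messages are padded with zeros to their stated length. This completes the definition of the auxiliary process.

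Define the thresholds
$$
\theta_{\ell,n}=\frac{K_\ell\,\alpha}{8(n+2)} .
$$
If $n2^{\ell+1}<T$, then $n+2\le2T/2^\ell$, and so
$$
\theta_{\ell,n}\ge H^{11}/(16\mu)>4. \tag{3}
$$

**Lemma 7.** *The auxiliary process has at most $TH^{20}$ players. With probability at least $1-1/T$, every pool of every level $\ell$ satisfies both of the following.*

*(a) $|Z_1-\bar Z|\le\theta_{\ell,M}/4$.*

*(b) For each integer $n\ge0$ with $n2^{\ell+1}<T$, and all rounds $1\le t'\le t\le T$ in the interval $[(n-M)2^{\ell+1},(n+2)2^{\ell+1}]$,*
$$
|Z_{t'}-Z_t-\Delta(t',t)|\le\theta_{\ell,n}/2 .
$$

Call this event $\mathcal G$. On $\mathcal G$, the current counts determine both the time and the target's history.

**Lemma 8.** *There is a single decoding map with the following property on $\mathcal G$. For every $t\le T$, given the counts $Z_t$ of all pools, each with an error of at most $1$, it returns $t$ and the messages of all windows finished at round $t$.*

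The tolerance of $1$ is needed because a player's payoff difference can depend only on the actions of the others.

**Lemma 9.** *For every adversary there is a fixed game, satisfying Assumption 1, in which regret matching can be coupled with the auxiliary process so that, on $\mathcal G$, their profiles and regrets agree through round $T$.*

## IV. Main Results

**Theorem 1.** *Let Assumptions 1–3 hold. For every $N$ and every $T\ge2$,*
$$
\frac1N\sum_{i=1}^N\mathbb E\big[(R_T^i)^3\big]\le2000\,\frac{\mu m^{5/2}\log T}{T}.
$$

*Proof.* Let $F_t=\sum_i\mathbb E[(Y_t^i)^3]$, and let $\tau\in\{1,\dots,T\}$ maximize $F_t$. Summing Lemma 6 and using $F_1\le Nm^{3/2}$ gives
$$
\tfrac13F_\tau\le\mu\sum_{t<\tau}\sum_it\,\mathbb E[Y_t^ig_t^i]+2Nm^{3/2}T^2. \tag{4}
$$
Apply Lemma 5 with
$$
\lambda_t^i=\frac{t\,Y_t^i}{24\sqrt m\,T^2}\quad\text{for }t<\tau,\qquad \lambda_t^i=0\quad\text{otherwise}.
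$$
By (1), these values lie in $[0,1/24]$. Using the bound on $r_t^i$ in (1), we obtain
$$
\begin{aligned}
\mu\sum_{t<\tau}\sum_it\,\mathbb E[Y_t^ig_t^i]
&\le72\mu m^{5/2}NT^2\log T+\frac{\mu}{3\sqrt m\,T^2}\sum_{t<\tau}\sum_it^2\,\mathbb E\big[(Y_t^i)^2r_t^i\big]\\
&\le72\mu m^{5/2}NT^2\log T+\frac1{3T^2}\sum_{t<\tau}tF_t .
\end{aligned}
$$
The last term is at most $F_\tau/6$. Substituting into (4), and using $\mu m\log T\ge4\log2$, we get
$$
F_T\le F_\tau\le432\mu m^{5/2}NT^2\log T+12Nm^{3/2}T^2\le437\mu m^{5/2}NT^2\log T .
$$
Finally, $TR_T^i\le Y_T^i+1$, so $(R_T^i)^3\le4\big((Y_T^i)^3+1\big)/T^3$. Averaging over $i$ proves the theorem. ∎

**Theorem 2.** *Let $\mu>2$, and let $T=2^H$ with $H$ sufficiently large in terms of $\mu$. For every $N\ge TH^{20}$ and every product law of first-round actions on $\{0,1\}^N$, there is a two-action game with payoffs in $[0,1]$ in which, with probability at least $1-2/T$,*
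$$
R_t^1\ge\frac12-\frac1\mu-2\sqrt{\frac{\log T}t}\qquad\text{for all }t\le T .
$$

*Proof.* Let player 1 be the target. In round $1$, the adversary pays both actions equally. In each later round, it pays $0$ for the target's previous action and $1$ for the other action.

In the auxiliary process, let $X_t=x_t^1(0,1)+x_t^1(1,0)$. Then $X_1=0$. Afterwards, $X_t$ rises by $1$ when the target repeats its action and falls by $1$ when it switches. The conditional probability of a switch is at most $1/\mu$, so each increment has conditional mean at least $1-2/\mu$.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$,
$$
X_t\ge(1-2/\mu)(t-1)-2\sqrt{t\log T}\qquad\text{for all }t\le T .
$$
Since $R_t^1\ge X_t/(2t)$, the claimed inequality holds in the auxiliary process on this event. Lemmas 7 and 9 transfer it to a fixed game, with additional failure probability at most $1/T$. Unused players receive constant payoffs. ∎

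The two theorems determine the worst case. For two-action games, let $D_\varepsilon(N,T)$ be the supremum, over games and initial laws, of the expected number of players with $R_T^i>\varepsilon$. Let $T_\varepsilon(N)$ be the least $T$ such that, for every game and initial law, and at each round $t\ge T$, the empirical distribution is an $\varepsilon$-correlated equilibrium with probability at least $1/2$.

**Corollary 1.** *Fix $\mu>2$ and $0<\varepsilon<1/2-1/\mu$. There is a constant $C=C(\mu,\varepsilon)$ such that, for all $N,T\ge C$,*
$$
\frac12\left\lfloor\frac N{CT\log^{20}T}\right\rfloor\le D_\varepsilon(N,T)\le\frac{CN\log T}T,
$$
$$
\frac N{C\log^{20}N}\le T_\varepsilon(N)\le CN\log N .
$$

*Proof.* Theorem 1 and Markov's inequality give the upper bound on $D_\varepsilon$. The probability that some player has regret above $\varepsilon$ at round $t$ is at most $D_\varepsilon(N,t)$, which gives the upper bound on $T_\varepsilon$.

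For the lower bound on $D_\varepsilon$, let $H=\lceil\log_2T\rceil$. Form as many disjoint groups of $2^HH^{20}$ players as possible, and let each group play its own game from Theorem 2. For large $T$, each target has regret above $\varepsilon$ at round $T$ with probability at least $3/4$.

For the lower bound on $T_\varepsilon$, apply Theorem 2 with the largest $H$ such that $2^HH^{20}\le N$. ∎

By Theorem 2, the lower bounds hold for any prescribed independent initialization, including the uniform one.

## V. Conclusions

We have determined, up to logarithmic factors, how regret matching depends on the number of players. In the worst case, about $N/T$ players still have constant regret after $T$ rounds. Most players therefore converge in a time independent of $N$, while the last one may need about $N$ rounds. Procedures that compute a stationary distribution can do so in $O(\log N)$ rounds.

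We have not optimized the logarithmic factors, and we do not claim that the dependence on $\varepsilon$ or $m$ is sharp. The lower bound is asymptotic, and its game is built for the purpose, with payoffs that depend on the whole population.

## References

[1] S. Hart and A. Mas-Colell, "A simple adaptive procedure leading to correlated equilibrium," *Econometrica*, vol. 68, pp. 1127–1150, 2000.

[2] D. Foster and R. Vohra, "Calibrated learning and correlated equilibrium," *Games Econ. Behav.*, vol. 21, 1997.

[3] A. Blum and Y. Mansour, "From external to internal regret," *J. Mach. Learn. Res.*, vol. 8, 2007.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games Econ. Behav.*, vol. 69, 2010.

[6] R. Xin, A. K. Sahu, U. A. Khan, and S. Kar, "Distributed stochastic optimization with gradient tracking over strongly-connected networks," in *IEEE CDC*, 2019. arXiv:1903.07266.

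[7] A. Cahn, "General procedures leading to correlated equilibria," *Int. J. Game Theory*, vol. 33, 2004.

[8] A. Greenwald, Z. Li, and W. Schudy, "More efficient internal-regret-minimizing algorithms," in *COLT*, 2008.

[9] I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm, "Convergence of regret matching in potential games and constrained optimization," arXiv:2510.17067, 2025.

[10] J. A. Fill, "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process," *Ann. Appl. Probab.*, vol. 1, 1991.

[11] P. Lezaud, "Chernoff-type bound for finite Markov chains," *Ann. Appl. Probab.*, vol. 8, 1998.

[12] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, vol. 8, 1989.

[13] X. Chen and B. Peng, "Hedging in games: Faster convergence of external and swap regrets," in *NeurIPS*, 2020.

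[14] R. Kaiser, L. Levine, and E. Sava-Huss, "Locally Markov walks on finite graphs," arXiv:2412.13766, 2024.

[15] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[16] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

## Appendix

### Proof of Lemma 1

Put $\beta_{jk}=1+2\lambda h_k$ for $j\ne k$, and $\beta_{kk}=1-2\lambda h_kr_k/P_{kk}\ge3/4$. Define
$$
A_{jk}=\frac{e^{2V_j}P_{jk}}{\beta_{jk}},\qquad B_{jk}=\frac{\pi_jP_{jk}\beta_{jk}}{\pi_k}.
$$

The hypothesis on $\boldsymbol\pi$ says that $\sum_{j\ne k}\pi_jP_{jk}\le(r_k+\eta)\pi_k$. Hence the column sums of $B$ satisfy
$$
\sum_jB_{jk}\le(r_k+\eta)(1+2\lambda h_k)+P_{kk}-2\lambda h_kr_k\le1+2\eta .
$$

For the row sums of $A$, we use $1/(1+y)\le1-y+2y^2$, valid for $y\ge-1/2$, together with $r_j\le P_{jj}$:
$$
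\begin{aligned}
\sum_k\frac{P_{jk}}{\beta_{jk}}
&\le\sum_{k\ne j}P_{jk}\big(1-2\lambda h_k+8\lambda^2\big)+P_{jj}+2\lambda h_jr_j+8\lambda^2r_j\\
&=1-2V_j\le e^{-2V_j}.
\end{aligned}
$$
Thus $\sum_kA_{jk}\le1$.

Finally, $p'_k/\sqrt{\pi_k}=\sum_j\sqrt{A_{jk}B_{jk}}\;p_j/\sqrt{\pi_j}$. The Cauchy–Schwarz inequality, applied as in Schur's test, gives
$$
\|\mathbf p'\|_{\boldsymbol\pi}^2\le\sum_k\Big(\sum_jB_{jk}\Big)\Big(\sum_jA_{jk}\frac{p_j^2}{\pi_j}\Big)\le(1+2\eta)\|\mathbf p\|_{\boldsymbol\pi}^2 .
$$
Since $1+2\eta\le(1+\eta)^2$, the lemma follows. ∎

### Proof of Lemma 3

A tree directed towards $j$ has no edge leaving $j$. So $\pi^i_j(\mathbf z)$ does not depend on the entries $z^i(j,k)$. For $j=s^i$, these are the only entries of $\mathbf z^i$ changed by adding $\mathbf v(s)$. This proves (a).

In (b), each tree has at most $m-1$ edges, with weights in $[1,t+1]$. This gives the bounds on $\pi_j^i$. Dropping the index $i$ and the arguments, Lemma 2 gives
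$$
\sum_{j\ne k}\pi_jP(j,k)\le\frac1{\mu t}\sum_{j\ne k}\pi_jc_{jk}=\frac{\pi_k}{\mu t}\sum_{l\ne k}c_{kl}\le\pi_k\Big(1-P(k,k)+\frac{m-1}{\mu t}\Big).
$$
Add $\pi_kP(k,k)$ to both sides and use Assumption 2. ∎

### Proof of Lemma 5

Condition on $E=(E_1,\dots,E_{T-1})$, and let
$$
\Sigma=\sum_{t<T}\sum_{i\notin E_t}\big(\lambda_t^ig_t^i-8(\lambda_t^i)^2r_t^i\big).
$$
The terms with $i\in E_t$ in the statement are nonpositive, so it suffices to bound $\mathbb E\Sigma$.

We follow the process one move at a time. At each stage, let $p(\mathbf z,s)$ be the density of the current pair of shifted regrets and profile, weighted by the exponential of the part of $\Sigma$ accumulated so far. We stop when $s_T$ has been drawn, before the last regret update. The density is then always supported on $\mathbf z\in[-T,T-1]^d$, where $1\le\pi^i_j(\mathbf z)\le T^{m-1}$. Put
$$
\|p\|^2=\sum_s\int\frac{p(\mathbf z,s)^2}{\Pi(\mathbf z,s)}\,d\mathbf z .
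$$
Given $s_1$, the vector $\mathbf z_1$ is uniform on a cube of volume $T^{-d}$. So initially $\|p\|\le T^{d/2}$. There are three kinds of step.

**A move of a player $i\notin E_t$.** Let $s$ be the profile just before the move, and put
$$
h=\Big(\prod_{j\ge i,\ j\notin E_t}P^j_{t,\mathbf z}\Big)u^i .
$$
This function takes values in $[0,1]$ and, given $E$, is determined by $\mathbf z$. The matrices of different players commute, so
$$
g_t^i=\Big[\Big(\prod_{j\ge i,\ j\notin E_t}P^j_{t,\mathbf z}\Big)(P^i_{t,\mathbf z}-I)u^i\Big](s)=\big[(P^i_{t,\mathbf z}-I)h\big](s).
$$
For fixed $(\mathbf z,s^{-i})$, the vector $p(\mathbf z,\cdot,s^{-i})$ is therefore updated exactly as in Lemma 1. Moreover, $\Pi(\mathbf z,\cdot,s^{-i})$ is a multiple of $\boldsymbol\pi^i(\mathbf z)$. By Lemmas 1 and 3(b), $\|p\|$ grows by a factor of at most $1+1/(2t)$. The product of all these factors is at most $e^{N(1+\log T)/2}\le T^{3N/2}$.

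**A move of a player $i\in E_t$.** For fixed $(\mathbf z,s^{-i})$, this move redistributes nonnegative mass among the actions of $i$. Denote the old and new vectors by $\mathbf p$ and $\mathbf p'$, and write $\boldsymbol\pi=\boldsymbol\pi^i(\mathbf z)$. Since $\pi_j\ge1$,
$$
\|\mathbf p'\|^2_{\boldsymbol\pi}\le\Big(\sum_jp_j\Big)^2\le\Big(\sum_j\pi_j\Big)\|\mathbf p\|^2_{\boldsymbol\pi}\le mT^{m-1}\|\mathbf p\|^2_{\boldsymbol\pi}\le T^{2m}\|\mathbf p\|^2_{\boldsymbol\pi}.
$$
So $\|p\|$ grows by a factor of at most $T^m$.

**A regret update.** This replaces $p(\mathbf z,s)$ by $p(\mathbf z-\mathbf v(s),s)$. By Lemma 3(a), it preserves $\|p\|$.

At the end, the total mass of $p$ equals $\mathbb E[e^\Sigma\mid E]$. By the Cauchy–Schwarz inequality, this mass is at most
$$
\|p\|\,\big((2T)^d(mT^{m-1})^N\big)^{1/2}\le\|p\|\,T^{d+mN}.
$$
Jensen's inequality now gives
$$
\mathbb E[\Sigma\mid E]\le\Big(\tfrac32d+mN+\tfrac32N+m\sum_{t<T}|E_t|\Big)\log T .
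$$
We have $\mathbb E\sum_t|E_t|\le N$, $d\le Nm(m-1)$ and $m\ge2$. Therefore $\mathbb E\Sigma\le3Nm^2\log T$. ∎

### Proof of Lemma 6

The function $\psi(\mathbf z)=\frac13\|\mathbf z^+\|_2^3$ has gradient $\|\mathbf z^+\|_2\,\mathbf z^+$. On the segment from $\mathbf z_t^i$ to $\mathbf z_{t+1}^i$ we have $\|\mathbf z^+\|_2\le\sqrt m\,T$, so the gradient is $2\sqrt m\,T$-Lipschitz there. Hence
$$
\psi(\mathbf z_{t+1}^i)\le\psi(\mathbf z_t^i)+Y_t^i\,\big\langle(\mathbf z_t^i)^+,\mathbf v^i(s_{t+1})\big\rangle+m^{3/2}T .
$$
By the definition of the transition matrix,
$$
\big\langle(\mathbf z_t^i)^+,\mathbf v^i(s_{t+1})\big\rangle=\mu t\,\big((P^i_{t,\mathbf z_t}-I)u^i\big)(s_{t+1}).
$$
The event $\{i\notin E_t\}$ thus contributes $\mu t\,\mathbb E[Y_t^ig_t^i]$ to the expectation of the middle term. That term is always at most $\sqrt m\,(Y_t^i)^2\le m^{3/2}T^2$. So the event $\{i\in E_t\}$, which has probability $1/T$, contributes at most $m^{3/2}T$. ∎

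### Proof of Lemma 7

**Size.** Since $b_\ell\ge M$, we have
$$
b_{\ell+1}\le2b_\ell(1+9H/M)=2b_\ell(1+1/H),
$$
and hence $b_\ell\le eM2^\ell$. The number of players is at most
$$
1+\sum_{\ell<H}8b_\ell K_\ell\le1+72eH^{19}T\le TH^{20}.
$$
There are at most $8eMT\le T^2$ pools.

Fix a pool of level $\ell$, and write $K=K_\ell$ and $\theta_n=\theta_{\ell,n}$. Below, $c>0$ depends only on $\mu$.

**The initial count.** By Hoeffding's inequality and $K\ge H^{16}$, (a) fails with probability at most
$$
2\exp\Big(-\frac{2K\alpha^2}{32^2(M+2)^2}\Big)\le2e^{-cH^2}.
$$

**The number of switches.** Let $J_q$ be the total number of switches made by members in producing $s_2,\dots,s_q$. A member who starts with $1$ has cumulative regret $-G_q\le0$, and never switches.

During one uninterrupted stay at an action, the payoff differences in (2) telescope. The regret attached to that action therefore changes by at most $\gamma$. A member who has switched $k\ge1$ times has had $\lfloor k/2\rfloor+1\le k$ stays at its current action, so it switches after round $q$ with probability at most $k\alpha/q$. Together, the members who have already switched make at most $J_q\alpha/q$ further switches after round $q$, in conditional expectation.

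The number of members who have played only $0$ lies between $Z_1-J_q$ and $Z_1$. Writing $\mathcal F_q$ for the history through round $q$, we obtain
$$
\mathbb E[J_{q+1}-J_q\mid\mathcal F_q]\le(K+J_q)\frac\alpha q, \tag{5}
$$
$$
\Big|\mathbb E[Z_q-Z_{q+1}\mid\mathcal F_q]-\frac{\bar ZG_q}{\mu q}\Big|\le\big(|Z_1-\bar Z|+2J_q\big)\frac\alpha q. \tag{6}
$$

Let $J'$ count the switches made after those rounds $q<T$ for which $J_q\le K$. Switches in one round are conditionally independent. By (5) and $\sum_{q<T}1/q\le H$, the conditional probabilities of the switches counted by $J'$ sum to at most $2K\alpha H$. Therefore $\mathbb Ee^{J'}\le e^{2(e-1)K\alpha H}$, and
$$
\mathbb P(J'>8K\alpha H)\le e^{-4K\alpha H}\le e^{-cH^2}.
$$
Since $8\alpha H\le1$, outside this event an induction on $q$ gives
$$
J_q\le8K\alpha H\le K\qquad\text{for all }q\le T. \tag{7}
$$

**The drop of the count.** Fix $n,t',t$ as in (b). We claim that
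$$
\sum_{t'\le q<t}\frac1q\le\frac{3MH}{n+2}. \tag{8}
$$
If $n<2M$, the sum is at most $H$, and $n+2\le3M$. If $n\ge2M$, the sum is at most $(M+2)/(n-M)\le6M/(n+2)$. This proves (8).

Under (a) and (7), the right side of (6) is at most $17K\alpha^2H/q$. By (8), its sum over $t'\le q<t$ is at most
$$
408\,\alpha MH^2\theta_n\le\theta_n/4,
$$
because $\alpha MH^2=9/(\mu H)$ and $H$ is large.

It remains to bound the martingale sum
$$
\sum_{t'\le q<t}\mathbf 1\{J_q\le K\}\Big(Z_q-Z_{q+1}-\mathbb E[Z_q-Z_{q+1}\mid\mathcal F_q]\Big).
$$
Reveal the moves of the members one at a time. The increments are then bounded by $1$. By (5) and (8), their conditional variances sum to at most $48MH\theta_n$. By Lemma 4 and (3), the sum exceeds $\theta_n/4$ in absolute value with probability at most
$$
2\exp\Big(-\frac{\theta_n}{1600MH}\Big)\le2e^{-cH^2}.
$$
Under (7) all the indicators equal one, so the two bounds of $\theta_n/4$ give (b).

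A union bound over at most $T^2$ pools and $T^3$ triples $(n,t',t)$ gives total failure probability at most $1/T$ for large $H$. ∎

### Proof of Lemma 8

The decoder works from the top level down. At level $\ell$ it produces an integer $n_\ell\ge0$ and the messages $w_\ell(1),\dots,w_\ell(n_\ell)$. We prove that on $\mathcal G$ these messages are correct and that
$$
n_\ell2^\ell<t<(n_\ell+2)2^\ell. \tag{9}
$$
To start, put $n_H=0$ with an empty list. This satisfies (9) because $1\le t\le 2^H$.

Suppose the claim holds at level $\ell+1$. Put $n=n_{\ell+1}$, $\sigma=n2^{\ell+1}$ and $\theta=\theta_{\ell,n}$. The decoded messages contain $w_\ell(k)$ for all $k\le2n-1$. So the decoder knows when each level-$\ell$ pool was open before round $\sigma$.

**Reference counts.** Consider a pool of level $\ell$. If some $n'\in\{1,\dots,n\}$ is congruent to its class modulo $M$, take the largest such $n'$. Put $t'=n'2^{\ell+1}$, and read $Z_{t'}$ from $w_{\ell+1}(n')$.

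Otherwise $n<M$. In this case put $t'=1$, and use $\bar Z$ in place of $Z_1$. By Lemma 7(a), the resulting error is at most $\theta_{\ell,M}/4\le\theta/4$.

In both cases Lemma 7(b) applies to $(n,t',t)$. The decoder computes
$$
\rho=(\text{reference count})-(\text{given count})-\Delta(t',\sigma),
$$
which, by (3), satisfies
$$
|\rho-\Delta(\sigma,t)|\le\theta/2+\theta/4+1<\theta .
$$
It *marks* the pool if $\rho>\theta$.

**Reading the rows.** By (9) at level $\ell+1$, the rounds in $[\sigma,t)$ belong to windows $2n,\dots,2n+3$ of level $\ell$. These four windows use different rows. Let $k$ be one of them, and consider a pool in row $k\bmod4$.

- If the pool is marked, then $\Delta(\sigma,t)>0$. So it is open in window $k$, and $k2^\ell<t$.
- If the pool is open in window $k$ and that window is finished, then $\Delta(\sigma,t)\ge\bar Z\alpha/(k+1)\ge2\theta$, since $\bar Z\ge K_\ell/2$. So it is marked.

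The decoder examines $k=\max\{2n,1\},\dots,2n+3$ in order. If every position in row $k\bmod4$ has exactly one marked pool, it reads $w_\ell(k)$ from the marks and continues. Otherwise it stops and sets $n_\ell=k-1$. If it never stops, it sets $n_\ell=2n+3$.

The first property shows that every message read is correct. Together with $\sigma<t$, it also gives $n_\ell2^\ell<t$. The second property shows that the decoder cannot stop at a finished window, so a stop implies $t<(n_\ell+2)2^\ell$. If there is no stop, this inequality follows from $t<(2n+4)2^\ell$. This proves (9).

By (9), the list at each level contains the messages of all finished windows. At level $0$, (9) gives $t=n_0+1$. ∎

### Proof of Lemma 9

We define $u^i(\cdot,s^{-i})$ for every $s^{-i}$. In each pool, count the members other than $i$ who play $0$. Apply the decoder to these counts, obtaining a round $t$ and lists of messages.

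If $i$ is the target, read its actions in rounds $1,\dots,t-1$ from the level-$0$ list, and pay it according to $U_t$.

If $i$ belongs to a pool of level $\ell$, pay it according to (2). This requires the difference $G_t-G_{t-1}$, which is zero unless $t=n2^\ell$ for some $n\ge1$. In that case the difference is determined by $w_\ell(n-1)$ and $w_\ell(n)$, and both are available:

- Window $n-1$ is finished, so its message has been decoded, or is zero if $n=1$.
- For $\ell=0$, the message $w_0(n)$ is the target's current action, which is part of $s^{-i}$.
- For $\ell\ge1$, the message $w_\ell(n)$ consists of the messages of two finished windows of level $\ell-1$ and current counts at level $\ell-1$. These counts do not involve $i$, so $s^{-i}$ gives them exactly.

If $t>T$, or if a required message is missing, pay $1/2$ for both actions. This defines a fixed game with payoffs in $[0,1]$.

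Run regret matching in this game and in the auxiliary process with the same random numbers, and work on $\mathcal G$. Suppose that the profiles agree through round $t\le T$ and the regrets agree through round $t-1$. Omitting one player changes a count by at most $1$. By Lemma 8, every player therefore has the same two payoffs in both processes at round $t$. So the regrets agree at round $t$, and the next profiles agree as well. Induction on $t$ completes the proof. ∎
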